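# The exact distance between mean and geometric median under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwank and Drton proved that the geometric median of a $p$-variate distribution lies within $\mathcal O(1/p)$ of the mean in maximum norm if the components are $M$-dependent with bounded densities and bounded third moments. We determine the exact worst-case order of this distance for every polynomial strong mixing rate $n^{-a}$ and every moment order $q\ge2$, without assuming densities. The rate $1/p$ holds precisely when $a\ge 3/2$ and $a(q-3)>q$, and the worst-case distance tends to zero precisely when $a>1/2$. For stationary sequences we find a second exact rate, which can be faster, and we show that ergodicity and a finite variance suffice for convergence apart from one degenerate case. We also extend the first order expansion of the median to mixing components.

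## 1 Introduction

When the geometric median is used as a robust substitute for the mean, the gap between the two population quantities is an error that no amount of data removes. Schwank and Drton (2026) showed that high dimension can make this gap small. For $M$-dependent components with bounded densities, variances bounded below and $q\ge3$ bounded moments, they bounded it by $\mathcal O(1/p)$ in maximum norm. They suggested that convergence of the median components to the mean might persist under mixing conditions.

We settle this question for polynomial strong mixing, with upper and lower bounds that agree up to constants. Their theorem is the special case of finite-range dependence and $q\ge3$, and its density assumption turns out to be unnecessary. Two mechanisms can slow the rate: rare clusters of large components, and rare events on which the whole vector is close to its median. We show that stationarity makes the second one harmless.

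Section 3 states the results and Section 4 gives extremal examples. Related work is reviewed in Section 5, and the appendix contains the proofs.

## 2 Background and notation

Let $\mathbf X=(X_1,\dots,X_p)$, $p\ge2$, have mean $\boldsymbol\mu$ and covariance matrix $\Sigma$. A *geometric median* is a minimizer $\mathbf m$ of $D(\mathbf v):=\mathrm E\|\mathbf X-\mathbf v\|$, where $\|\cdot\|$ is the Euclidean norm. It is unique unless $\mathbf X$ is concentrated on a line (Milasevic and Ducharme, 1987). Our upper bounds hold for every minimizer. For a sequence $(X_j)_{j\in\mathbb N}$, we let $\mathbf m_p$ be a median of the first $p$ terms. We use the standard estimate
$$\|\mathbf m-\boldsymbol\mu\|\le D(\mathbf m)\le D(\boldsymbol\mu)\le\sqrt{\operatorname{tr}\Sigma}.\tag{1}$$

For $n\ge1$, the strong mixing coefficient $\alpha(n)$ is the supremum of $|\mathrm P(F\cap G)-\mathrm P(F)\mathrm P(G)|$ over all $j$, all $F\in\sigma(X_l:l\le j)$ and all $G\in\sigma(X_l:l\ge j+n)$. For a $p$-variate vector, $\alpha(n)=0$ when $n\ge p$. We put $\alpha(0):=1$.

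For a scalar variable $\xi$, let $\|\xi\|_q:=(\mathrm E|\xi|^q)^{1/q}$ and $Q_\xi(u):=\inf\{t\ge0:\mathrm P(|\xi|>t)\le u\}$. Suppose that $\xi,\zeta$ are integrable, that $Q_\xi Q_\zeta$ is integrable, and that the mixing coefficient between $\sigma(\xi)$ and $\sigma(\zeta)$ is at most $\alpha$. Rio (1993) proved $|\operatorname{Cov}(\xi,\zeta)|\le2\int_0^{2\alpha}Q_\xi Q_\zeta$ for real variables. For complex ones, with $\operatorname{Cov}(\xi,\zeta):=\mathrm E[\xi\zeta]-\mathrm E\xi\,\mathrm E\zeta$, it follows that
$$|\operatorname{Cov}(\xi,\zeta)|\le16\int_0^{\alpha}Q_\xi(u)Q_\zeta(u)\,du.\tag{2}$$

Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters in Definition 3.1. We write $x_\pm:=\max(\pm x,0)$ and $\log_+x:=(\log x)_+$.

## 3 Theoretical results

Table 1 summarizes the results. We first fix the class of distributions.

**Definition 3.1.** Let $a\in(0,\infty]$, $q\in[2,\infty)$, $A\ge1$ and $K,\sigma>0$. The vector $\mathbf X$ belongs to $\mathcal A=\mathcal A(a,q,A,K,\sigma)$ if
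$$\max_j\|X_j-\mu_j\|_q\le K,\qquad \frac1p\sum_{j=1}^p\mathrm E|X_j-\mu_j|\ge\sigma,\qquad \alpha(n)\le(A/n)^a\quad(n\ge1).$$
For $a=\infty$ the last condition means that $\alpha(n)=0$ for $n>A$. The subclass $\mathcal A^{\rm st}$ consists of the initial segments of those strictly stationary sequences whose initial segments all lie in $\mathcal A$.

A density bounded by $c'$ forces $\mathrm E|X_j-\mu_j|\ge1/(4c')$. The class of Schwank and Drton is therefore contained in $\mathcal A$ with $a=\infty$ and $A=M+1$.

Our rates involve the exponents
$$\theta:=\frac{a(q-1)}{2a+q},\qquad a^*:=\max\Big(a,\frac q{2q+2}\Big),\qquad \bar a:=\min(a,2),$$
with $\theta:=(q-1)/2$ if $a=\infty$. We call $(a,q)$ *critical* if $a<\infty$ and $\theta=1$, that is, if $a(q-3)=q$. For $s\in\{1,3\}$, set
$$\rho_p(s):=\begin{cases}p^{-1}(\log p)^{1-s/q}&\text{if $(a,q)$ is critical,}\\ p^{-\min(1,\theta)}&\text{otherwise.}\end{cases}$$

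| Dependence | Order of $\Vert\mathbf m-\boldsymbol\mu\Vert_\infty$ | Reference |
|---|---|---|
| $M$-dependent | $p^{-\min(1,(q-1)/2)}$ | Theorem 3.5 |
| mixing, $a\ge1/2$ | $p^{-\min(1,\,\theta,\,a-1/2)}$ | Theorem 3.5 |
| mixing, $a<1/2$ | $p^{\min(1/2-a,\,1/(2q+2))}$ | Theorem 3.5 |
| stationary and mixing | $p^{-\min(1,\theta)}$ | Theorem 3.7 |
| stationary, ergodic, not a two-cycle | $o(1)$ | Theorem 3.8 |

*Table 1. Results for $q\ge2$. The first four rows are exact worst-case orders for noncritical $(a,q)$.*

The proof of Schwank and Drton writes $\mathbf m$ as an average of $\mathbf X$ with weights $1/\|\mathbf X-\mathbf m\|$. On $\mathcal A$ these weights need not be integrable, so we smooth them near the singularity. In the next three lemmas $\boldsymbol\mu=\mathbf 0$, and we write $\mathbf Y:=\mathbf X-\mathbf m$ throughout.

**Lemma 3.2.** *For $c\in(0,1]$ there is a function $\phi$ on $[0,\infty)$ with $0\le\phi(x)\le x^{-1/2}$, with $\phi(x)=x^{-1/2}$ for $x\ge c$, and of the form*
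$$\phi(x)=\int e^{-zx}\,\nu(dz),\qquad\int(1+|z|)\,|\nu|(dz)<\infty,\tag{3}$$
*where $\nu$ is a complex measure on $\{\operatorname{Re}z\ge0\}$. Let $\operatorname{tr}\Sigma\le K^2p$ and $\Phi:=\phi(\|\mathbf Y\|^2/p)$. Then $\mathrm E\Phi$ is bounded below by a positive constant depending only on $K$, and*
$$\mathbf m\,\mathrm E\Phi=\mathrm E[\mathbf X\Phi]+\sqrt p\,\mathrm E[w\mathbf U].\tag{4}$$
*Here $w$ and $\mathbf U$ are functions of $\mathbf Y$ with $0\le w\le1\{\|\mathbf Y\|^2\le cp\}$, $\|\mathbf U\|\le1$, and $\mathbf U=\mathbf Y/\|\mathbf Y\|$ when $\mathbf Y\ne\mathbf 0$.*

The last term in (4) requires a small ball estimate at a single radius only, and no density is needed for that.

**Lemma 3.3.** *There is $c_0>0$, depending only on the parameters of $\mathcal A$, such that $\sup_{\mathbf v}\mathrm P(\|\mathbf X-\mathbf v\|^2\le c_0p)\lesssim p^{-\bar a}$ on $\mathcal A$.*

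On $\mathcal A$ we fix $c:=\min(1,c_0/8,\sigma^2/2)$. Let $\eta:=\|\mathrm E[\mathbf X\Phi]\|_\infty$. Strong mixing compares past with future, whereas $\Phi$ depends on the components on both sides of $X_i$. Representation (3) resolves this, because each exponential factors into a left and a right part.

**Lemma 3.4.** *Suppose $\|\mathbf m\|_\infty\le B$. Then $\eta\lesssim\rho_p(1)$ on $\mathcal A$ and $\eta\lesssim\rho_p(3)$ on $\mathcal A^{\rm st}$, with constants that also depend on $B$.*

These estimates lead to the main result, in which $p^{-\infty}:=0$.

**Theorem 3.5.** *Every $p$-variate $\mathbf X\in\mathcal A$ satisfies*
$$\|\mathbf m-\boldsymbol\mu\|_\infty\lesssim\rho_p(1)+p^{1/2-a^*}.$$
*If $K\ge3\sigma$, then for all large $p$ the reverse inequality holds for some $p$-variate $\mathbf X\in\mathcal A$ whose components have densities bounded by $1/\sigma$.*

For finite $a$, the worst-case rate is thus $1/p$ if and only if $a\ge3/2$ and $a(q-3)>q$. In particular, the rate $1/p$ holds for geometrically mixing components whenever $q>3$.

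The term $p^{1/2-a^*}$ arises because $\mathbf U$ may point along one fixed axis on the small ball event. Under stationarity, we can rule this out at the components where $\mathbf m$ is nearly maximal by averaging over shifts.

**Lemma 3.6.** *Let $(X_j)_{j\in\mathbb N}$ be strictly stationary and centered with $\mathrm EX_1^2\le K^2$, and let $c\in(0,1]$. If $\|\mathbf m_p\|^2\le cp$ and $\Delta:=\|\mathbf m_p\|_\infty>0$, then*
$$\Delta\le C_K\Big[\eta+\pi_p\Big(1+\log_+\frac1\Delta\Big)\Big],\qquad\pi_p:=\mathrm P\Big(\sum_{j\le\lceil p/2\rceil}X_j^2\le4cp\Big),$$
*where $C_K$ depends only on $K$.*

**Theorem 3.7.** *Every $p$-variate $\mathbf X\in\mathcal A^{\rm st}$ satisfies $\|\mathbf m-\boldsymbol\mu\|_\infty\lesssim\rho_p(3)$. If $K\ge3\sigma$, then for all large $p$ the reverse inequality holds for some $p$-variate $\mathbf X\in\mathcal A^{\rm st}$ whose components have densities bounded by $1/\sigma$.*

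Lemma 3.6 makes no mixing assumption, and it yields convergence in much greater generality.

**Theorem 3.8.** *Let $(X_j)_{j\in\mathbb N}$ be strictly stationary and ergodic with $0<\operatorname{Var}X_1<\infty$. Unless $X_1+X_2$ is almost surely constant, $\|\mathbf m_p-\boldsymbol\mu\|_\infty\to0$.*

The exception is necessary. In that case the sequence alternates between two values, so $\mathbf X$ has two equally likely values and every point between them is a median.

Our last result identifies the leading term.

**Theorem 3.9.** *For each $p$, let a $p$-variate $\mathbf X\in\mathcal A$ be given, with parameters not depending on $p$. Assume either that $\theta>1$ and $a>3/2$, or that $a=\infty$, $q=3$ and the variables $|X_j-\mu_j|^3$ are uniformly integrable over $j$ and $p$. Then*
$$\max_{i\le p}\Big|m_i-\mu_i+\frac{\tau_i}{2\operatorname{tr}\Sigma}\Big|=o\Big(\frac1p\Big),\qquad\tau_i:=\sum_{j=1}^p\mathrm E\big[(X_i-\mu_i)(X_j-\mu_j)^2\big].$$

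Schwank and Drton found this coefficient for a fixed $i$ under $M$-dependence, assuming bounded densities, $q>3$ and convergence of $\operatorname{tr}\Sigma/p$.

## 4 Examples

We illustrate the two mechanisms that slow convergence. The first one shows that a single bounded mixing sequence can keep its median away from its mean.

**Example 4.1.** Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs. Let $N$ be an independent positive integer with $\mathrm P(N\ge n)=n^{-1/2}$. Put $X_j:=0$ if $\epsilon_1=1$ and $2\le j\le N$, and $X_j:=\epsilon_j$ otherwise. The sequence is centered. Since $X_j=\epsilon_j$ for all $j>N$, we have $\alpha(n)=\mathcal O(n^{-1/2})$.

By uniqueness and sign symmetry, $\mathbf m_p=m_{p,1}\mathbf e_1$, and clearly $|m_{p,1}|\le1$. Twice the derivative of the convex function $t\mapsto D(t\mathbf e_1)$ at $t=1/4$ equals
$$\frac{5/4}{\sqrt{25/16+p-1}}-\mathrm E\frac{3/4}{\sqrt{9/16+(p-N)_+}}\le\frac5{4\sqrt p}-\frac1{\sqrt p}-\Big(1-\frac1{\sqrt p}\Big)\frac3{4\sqrt p}.$$
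This is negative for $p\ge3$. Hence $m_{p,1}-\mu_1\ge1/4$ for all $p\ge3$, although $\|\mathbf X-\mathbf m_p\|^2/p\to1$ almost surely and in mean.

The second mechanism adds rare positive bumps to symmetric noise. From now on, let $\varepsilon_j$ be independent and uniform on $[-2,-1]\cup[1,2]$. Consider a family of finitely supported sequences $b=(b_j)_{j\in\mathbb Z}$ with entries in $\{0\}\cup[9,\infty)$ and with weights $\lambda_b>0$, such that only finitely many are nonzero at any one index. Assume that for all $j$ and all $n\ge1$,
$$\sum_b\lambda_bb_j^q\le C_0,\qquad\sum_{b:\ \min\operatorname{supp}b\le j,\ \max\operatorname{supp}b\ge j+n}\lambda_b\le C_0n^{-a},\tag{5}$$
where the second sum must vanish if $a=\infty$. Let $N_b$ be Poisson variables with means $\delta\lambda_b$, independent of each other and of the $\varepsilon_j$. Define $Z_j:=\sum_bN_bb_j$ and $X_j:=\varepsilon_j+Z_j$, and write $\mathbf b:=(b_1,\dots,b_p)$.

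**Lemma 4.2.** *There are $\delta,c_1,C_1>0$, depending only on $q$ and $C_0$, such that $\mathbf X\in\mathcal A(a,q,1,3,1)$ for every $p$, and*
$$\|\mathbf m-\boldsymbol\mu\|_\infty\ge\min\Big(\frac14,\ c_1\Lambda-\frac{C_1}p\Big),\qquad\Lambda:=\sum_b\lambda_bb_1\min\Big(1,\frac{\|\mathbf b\|^2}p\Big).$$

This explains $\theta$. A bump of length $k$ can cover a given index with probability of order $k^{-a}$, and can then have height of order $k^{a/q}$. The median discounts the bump once its squared norm $k^{1+2a/q}$ reaches $p$. At that point its contribution to the mean has order $k^{-a+a/q}=p^{-\theta}$.

## 5 Discussion

The closest earlier work is Schwank and Drton (2026), and we know of no later improvement of their bound. Equation (4) is a regularized form of their basic identity, and Lemma 3.4 develops their idea of decoupling $X_i$ from the norm. They proposed to treat mixing sequences through a law of large numbers for $\|\mathbf X-\mathbf m_p\|^2$, provided that limits and expectations can be exchanged. Example 4.1 shows that this exchange can fail, while Theorems 3.5 and 3.8 describe when their proposed conclusion holds.

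The weighted mean identity appears earlier in Minsker and Strawn (2024). For absolutely continuous laws, they bound $\|\mathbf m-\boldsymbol\mu\|$ by the square root of the largest eigenvalue of $\Sigma$ times a ratio of negative moments. That bound allows other dependence structures, but it does not decay with $p$ in our setting. At the sample level, Li et al. (2019) note the asymptotic equivalence of spatial median and mean in high-dimensional independent component models.

Several of our tools are classical. Telescoping a product of exponentials is in the spirit of Tikhomirov (1980). Quantile covariance bounds and their combination with truncation are due to Rio (1993, 2017). Lemma 3.3 uses Bernstein's blocking, and Lemma 4.2 uses the Poisson identity underlying the method of Chen (1975). The level set argument behind Lemma 3.6 is modelled on discrete maximum principles.

Schwank and Drton observed that their theorem limits the robustness of the geometric median against $M$-dependent cellwise contamination. By Theorem 3.8, the median follows the contaminated mean whenever the contaminated sequence is stationary, ergodic, square integrable and not a two-cycle, however long the bursts of contamination are. We have not treated $q<2$, random fields or the sample median.

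## Appendix A Proofs and additional lemmas

By translation we take $\boldsymbol\mu=\mathbf 0$, except in the constructions for the lower bounds. The auxiliary Lemmas A.1–A.3 are in Section A.10.

### A.1 Proof of Theorem 3.5

**Upper bound.** Lemmas 3.2 and 3.3 give $\|\mathbf m\|_\infty\lesssim\eta+p^{1/2-\bar a}$. Since $\phi$ is bounded, $\eta\lesssim1$.

If $a<1/2$, we obtain $\|\mathbf m\|_\infty\lesssim p^{1/2-a}$. Together with Lemma A.2, this gives $\|\mathbf m\|_\infty\lesssim p^{1/2-a^*}$.

If $a\ge1/2$, then $a^*=a$ and $\|\mathbf m\|_\infty\lesssim1$. Lemma 3.4 now yields $\eta\lesssim\rho_p(1)$, and the claim follows from $p^{1/2-\bar a}\le p^{1/2-a}+p^{-1}$.

For the lower bound, scaling allows us to work in $\mathcal A(a,q,1,3,1)$. We attain the two terms separately.

**The term $p^{1/2-a^*}$.** Let $a<\infty$, and set
$$u:=16^{-q}p^{-a^*},\qquad h:=8\max(1,p^{1/2-a^*}).$$
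Take an event $F$ of probability $u$, independent of the $\varepsilon_j$, and define
$$X_1:=\varepsilon_1+h1_F,\qquad X_j:=\varepsilon_j(1_{F^c}+u1_F)\quad(2\le j\le p).$$
All components have densities bounded by $1$ and mean absolute deviations at least $1$. Since $a^*\ge q/(2q+2)$, we have $\|h1_F\|_q\le1/2$, so $\|X_j-\mu_j\|_q\le3$. Off $F$, the vector agrees with one that has independent components. Thus $\alpha(n)\le3u\le n^{-a}$ for $1\le n<p$, and $\mathbf X$ lies in the class.

By uniqueness and symmetry, $\mathbf m=m_1\mathbf e_1$. Put $t:=u\sqrt p/8\le h/64$ and $G:=(X_1-t)/\|\mathbf X-t\mathbf e_1\|$. On $F$ we have $X_1-t\ge h/2$, and the other components have norm at most $2u\sqrt p\le h/4$. Hence $G\ge1/2$ on $F$.

On $F^c$, condition on $\varepsilon_2,\dots,\varepsilon_p$. Then $G$ is an odd function of $\varepsilon_1-t$ with Lipschitz constant at most $(p-1)^{-1/2}$. Its conditional mean is therefore at least $-2t/\sqrt p=-u/4$.

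So the derivative $-\mathrm EG$ of $s\mapsto D(s\mathbf e_1)$ at $s=t$ is negative, and $m_1\ge t$. As $\mu_1=uh\le8up^{1/6}$, we conclude that $m_1-\mu_1\gtrsim p^{1/2-a^*}$ for large $p$.

**The term $\rho_p(1)$.** For noncritical $(a,q)$, the stationary examples in Section A.2 apply. For critical $(a,q)$, define
$$\ell:=\Big\lfloor\frac q{2a+q}\log_2p\Big\rfloor,\qquad\mathcal K:=\{2^l:l\in\mathbb N,\ \ell/2\le l\le\ell\},\qquad h_k:=k^{a/q}.$$
For large $p$ and all $k\in\mathcal K$,
$$2k\le p,\qquad\ell^{-1/q}h_k\ge1,\qquad kh_k^2\le p,\qquad k^{1-a}h_k^3=1.\tag{6}$$
For each $k\in\mathcal K$, take the single bump $9h_k(\ell^{-1/q}1_{\{1\}}+1_{(k,2k]})$ with weight $k^{-a}$. The first sum in (5) is at most $9^q$, because the intervals are disjoint and $|\mathcal K|\le\ell$. The second is at most $\sum_{k\in\mathcal K,\,2k>n}k^{-a}\lesssim n^{-a}$. By (6),
$$\Lambda\ge\sum_{k\in\mathcal K}k^{-a}\ell^{-1/q}h_k\frac{kh_k^2}p\gtrsim\frac{\ell^{1-1/q}}p.$$
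Since $p\Lambda\to\infty$, Lemma 4.2 completes the proof. ∎

### A.2 Proof of Theorem 3.7

**Upper bound.** By (1), it suffices to consider large $p$. We first check the hypothesis of Lemma 3.6. Lemma A.2 gives $\mathrm EY_j^2\lesssim p^{1/3}$. Apply Lemma A.1 to the truncation in (8) below, with $h=\log p$ and $k=\lceil p^{1/3}\rceil$. This yields
$$\eta\lesssim h^{1-q}+hkp^{-2/3}+h\alpha(k)\lesssim1/\log p.$$
Taking Euclidean norms in (4), we get $\|\mathbf m\|\lesssim\sqrt p\,(\eta+p^{-\bar a})$. Hence $\|\mathbf m\|^2\le cp$ once $p$ exceeds a constant depending only on the parameters.

Because $4cp\le c_0\lceil p/2\rceil$, Lemma 3.3 in dimension $\lceil p/2\rceil$ gives $\pi_p\lesssim p^{-\bar a}$. Lemma 3.6 first shows that $\Delta=\|\mathbf m\|_\infty\lesssim1$, and so $\eta\lesssim\rho_p(3)$ by Lemma 3.4. A second application shows that either $\Delta\le1/p$ or
$$\Delta\lesssim\rho_p(3)+p^{-\bar a}\log p.$$
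The last term is $\lesssim\rho_p(3)$, since $\bar a>\min(1,\theta)$.

**Lower bound.** We again work in $\mathcal A(a,q,1,3,1)$. A shift-invariant weighted family in Lemma 4.2 produces a stationary sequence.

*Case $\theta<1$.* Put $h:=p^{\theta/(q-1)}$ and $k:=\lceil p/h^2\rceil\le p$. Use the bumps $9h1_{(t,t+k]}$, $t\in\mathbb Z$, each with weight $h^{-q}/k$. The first sum in (5) equals $9^q$. The second vanishes for $n\ge k$, and $k=1$ if $a=\infty$. For finite $a$ and $n<k$, it is at most $h^{-q}=(p/h^2)^{-a}\le2^an^{-a}$. At least half of the $k$ bumps covering index $1$ have $\|\mathbf b\|^2\ge81h^2k/2\ge p$. Thus $\Lambda\ge h^{1-q}=p^{-\theta}$, and Lemma 4.2 gives the claim.

*Critical case.* With the notation of (6), use the bumps $9\ell^{-1/q}h_k1_{(t,t+k]}$ for $k\in\mathcal K$ and $t\in\mathbb Z$, with weights $k^{-a-1}$. The sums in (5) are at most $9^q$ and $\sum_{k\in\mathcal K,\,k>n}k^{-a}\lesssim n^{-a}$. Counting as in the previous case,
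$$\Lambda\gtrsim\frac1p\sum_{k\in\mathcal K}\ell^{-3/q}k^{1-a}h_k^3\gtrsim\frac{\ell^{1-3/q}}p.$$
Here $q>3$, so $p\Lambda\to\infty$ and Lemma 4.2 gives the claim.

*Remaining cases.* Add independent Bernoulli$(1/4)$ variables to the $\varepsilon_j$. The resulting i.i.d. sequence is bounded, lies in the class, and has a nonzero third central moment. Theorem 3.9, whose proof uses only the upper bound of Theorem 3.5, gives $|m_1-\mu_1|\gtrsim1/p$ for large $p$. ∎

### A.3 Proof of Theorem 3.8

Normalize $\operatorname{Var}X_1=1$ and let $\varrho:=\mathrm E[X_1X_2]$. The hypothesis excludes $\varrho=-1$. Ergodicity excludes $\varrho=1$, since $X_1$ would then be shift invariant and hence constant. Splitting the indices into consecutive pairs and using the triangle and Cauchy–Schwarz inequalities, we find that every unit vector $\mathbf e$ satisfies
$$\mathrm E\langle\mathbf X,\mathbf e\rangle^2\le(1+|\varrho|)\lceil p/2\rceil.$$

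We first show that $\|\mathbf m_p\|=o(\sqrt p)$. By (1), we can write $\mathbf m_p=s_p\sqrt p\,\mathbf e^{(p)}$ with $s_p\in[0,1]$ and a unit vector $\mathbf e^{(p)}$. Let $V_p:=\langle\mathbf X,\mathbf e^{(p)}\rangle/\sqrt p$. Every subsequence has a further subsequence along which $s_p\to s$ and $V_p\to V$ in distribution.

By the ergodic theorem $\|\mathbf X\|^2/p\to1$ almost surely, so $|V|\le1$. The second moment bound gives $\mathrm EV=0$ and $\mathrm EV^2<1$. By Fatou's lemma and (1),
$$1\ge\mathrm E\sqrt{1-2sV+s^2}=\mathrm E\sqrt{(1-sV)^2+s^2(1-V^2)}.$$
If $s>0$, the right side strictly exceeds $\mathrm E[1-sV]=1$. Thus $s_p\to0$.

It follows that $\|\mathbf Y\|^2/p\to1$ in probability. Take $c=1/16$. Then $\eta\le\|\Phi-\phi(1)\|_2\to0$ by bounded convergence, and $\pi_p\to0$ by the ergodic theorem. Lemma 3.6 applies for large $p$ and rules out any subsequence on which $\|\mathbf m_p\|_\infty$ stays bounded away from zero. ∎

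### A.4 Proof of Theorem 3.9

It suffices to prove the expansion along an arbitrary sequence of indices $i=i(p)$. Theorem 3.5 gives $\|\mathbf m\|_\infty\lesssim1/p$. By Lemma 3.3, the last term in (4) is $o(1/p)$. Under either hypothesis, the variables $|X_j|^3$ are uniformly integrable. Put $v:=\operatorname{tr}\Sigma/p\in[\sigma^2,K^2]$.

Uniformly over $I\subseteq\{1,\dots,p\}$, we have
$$\frac1p\,\mathrm E\Big|\sum_{j\in I}(Y_j^2-\mathrm EX_j^2)\Big|\to0.\tag{7}$$
Indeed, $\mathrm E|Y_j^2-X_j^2|\lesssim1/p$, and replacing $X_j^2$ by $\min(X_j^2,h)$ costs $\mathcal O(h^{-1/2})$ per term. By (2), the truncated sum has variance $\lesssim h^2p\sum_{n<p}\alpha(n)=o(p^2)$ for fixed $h$. In particular, $\mathrm E\Phi=v^{-1/2}+o(1)$.

Fix $z$ with $\operatorname{Re}z\ge0$. Identity (11) below, with $\xi=X_i$ and $k=p$, reads $\mathrm E[X_ie^{-z\|\mathbf Y\|^2/p}]=\sum_j\Gamma_j$. By (2) and Hölder's inequality,
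$$p|\Gamma_j|\lesssim|z|\beta_{|j-i|},\qquad|\mathrm E[X_iX_j^2]|\lesssim\beta_{|j-i|},$$
where $\beta_n:=(1+n)^{-a(1-3/q)}$ for finite $a$ and $\beta_n:=1\{n\le A\}$ for $a=\infty$. In both cases $\sum_n\beta_n<\infty$.

Now fix the lag $j-i$, and use the notation of (11). By (7), the left products $L$ and right products $R$ occurring in $\Gamma_j$ differ from the constants
$$\exp\Big(-\frac zp\sum_{l<i}\mathrm EX_l^2\Big)\quad\text{and}\quad\exp\Big(-\frac zp\sum_{l\ge i}\mathrm EX_l^2\Big),$$
respectively, by bounded terms that tend to zero in probability. The product of the two constants is $e^{-zv}$. Moreover, $p(W_j-1)+zX_j^2\to0$ in probability and $p|W_j-1|\le|z|Y_j^2$. Uniform integrability of $(1+|X_i|)(1+X_j^2)$ now gives
$$p\Gamma_j=-ze^{-zv}\,\mathrm E[X_iX_j^2]+o(1).$$

We apply dominated convergence, first to the sum over lags and then to the integral in (3). Since $v>c$, we obtain
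$$p\,\mathrm E[X_i\Phi]=\phi'(v)\tau_i+o(1)=-\tfrac12v^{-3/2}\tau_i+o(1).$$
Substitution in (4) yields $pm_i=-\tau_i/(2v)+o(1)$. ∎

### A.5 Proof of Lemma 3.2

Split the integral $x^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-tx}\,dt$ at $t=1$ into a lower part $\phi_0(x)$ and an upper part $\phi_1(x)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,c/2]$ and equals $1$ on $[c,\infty)$. Set $\phi:=\phi_0+\chi\phi_1$.

The pointwise claims are immediate. The function $\phi_0$ has the form (3) by definition. So does $\chi\phi_1$ by Fourier inversion, because its extension by zero is a Schwartz function.

By (1), $\mathrm E\|\mathbf Y\|^2\le2K^2p$. As $\phi_0$ is convex and decreasing, $\mathrm E\Phi\ge\phi_0(2K^2)>0$.

Let $\mathbf g:=\mathrm E[\mathbf Y/\|\mathbf Y\|;\ \mathbf Y\ne\mathbf 0]$. The derivative of $D$ at $\mathbf m$ in a unit direction $\mathbf e$ is $\mathrm P(\mathbf Y=\mathbf 0)-\langle\mathbf g,\mathbf e\rangle$. It is nonnegative, so $\|\mathbf g\|\le\mathrm P(\mathbf Y=\mathbf 0)$. On $\{\mathbf Y=\mathbf 0\}$ define $\mathbf U:=-\mathbf g/\mathrm P(\mathbf Y=\mathbf 0)$, or $\mathbf U:=\mathbf 0$ if this event is null. Then $\|\mathbf U\|\le1$ and $\mathrm E\mathbf U=\mathbf 0$.

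With $w:=1-\Phi\|\mathbf Y\|/\sqrt p$, we have $\Phi\mathbf Y=\sqrt p\,(1-w)\mathbf U$. Taking expectations gives (4). ∎

### A.6 Proof of Lemma 3.3

Call $j$ good if $\mathrm E|X_j|\ge\sigma/2$. At least $\sigma p/(2K)$ indices are good. For a good $j$ we have $\mathrm E(X_j)_+=\mathrm E(X_j)_-\ge\sigma/4$. By Cauchy–Schwarz, both $\mathrm P(X_j\ge\sigma/8)$ and $\mathrm P(X_j\le-\sigma/8)$ are then at least $\gamma:=(\sigma/(8K))^2$. Whatever $\mathbf v$ is, the indicator $I_j:=1\{|X_j-v_j|\ge\sigma/8\}$ therefore has mean at least $\gamma$.

Let $n:=\lfloor\sigma p/(16K)\rfloor$. We may assume $n\ge1$, so that $n\asymp p$. Divide the first $8n$ good indices into eight consecutive groups of size $n$. Let $F_l$ be the event that the $I_j$ in group $l$ sum to less than $\gamma n/2$.

With $a':=\min(a,1/2)$, each group sum has variance at most $n+2n\sum_{1\le r<n}\alpha(r)\lesssim n^{2-a'}$. Chebyshev's inequality gives $\mathrm P(F_l)\lesssim n^{-a'}$. The odd groups are separated by at least $n$ indices, so
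$$\mathrm P(F_1\cap F_3\cap F_5\cap F_7)\le\prod_{l\text{ odd}}\mathrm P(F_l)+3\alpha(n)\lesssim n^{-4a'}+n^{-\bar a}\lesssim p^{-\bar a}.$$
Outside this intersection, $\|\mathbf X-\mathbf v\|^2\ge(\sigma/8)^2\gamma n/2>c_0p$ for a suitable $c_0$. ∎

### A.7 Proof of Lemma 3.4

Fix $i$, and note that $\|Y_j\|_q\le K+B$. If $q\ge3$ and $\|\xi\|_q\le2K$, Hölder's inequality gives $\int_0^\alpha Q_\xi Q_{Y_j}^2\lesssim\alpha^{1-3/q}$ for $\alpha>0$.

**Noncritical case with $\theta\ge1$.** Apply Lemma A.1 with $\xi=X_i$ and $k=p$. Either $a<\infty$ and $a(1-3/q)>1$, or $a=\infty$, $q\ge3$ and only boundedly many lags contribute. In both cases the bound is $\lesssim1/p$.

**Case $\theta<1$.** For $h>0$, the centered truncation $\xi:=X_i1\{|X_i|\le h\}-\mathrm E[X_i1\{|X_i|\le h\}]$ satisfies
$$|\xi|\le2h,\qquad\|\xi\|_q\le2K,\qquad|\mathrm E[(X_i-\xi)\Phi]|\lesssim h^{1-q}.\tag{8}$$
Choose $h:=p^{\theta/(q-1)}\le\sqrt p$ and $k:=\lceil2Ap/h^2\rceil\asymp p/h^2$. For finite $a$ we have $(p/h^2)^{-a}=h^{-q}$, so $\alpha(k)\le h^{-q}$. For $a=\infty$ we have $\alpha(k)=0$. Hence $\int_0^{\alpha(k)}Q_\xi\lesssim h^{1-q}$.

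If $q\le3$, then $\int_0^1Q_\xi Q_{Y_j}^2\le(2h)^{3-q}\int_0^1Q_\xi^{q-2}Q_{Y_j}^2\lesssim h^{3-q}$. The first term in Lemma A.1 is therefore $\lesssim kh^{3-q}/p\asymp h^{1-q}$.

If $q>3$, then $a<\infty$ and $a(1-3/q)<1$. The same term is then $\lesssim k^{1-a(1-3/q)}/p\asymp h^{1-q}$.

In both cases, $\eta\lesssim h^{1-q}=p^{-\theta}$.

**Critical case.** Here $q>3$. Take $\xi=X_i$ and $k=p$. Lag zero contributes $\mathcal O(1/p)$. Put $s:=q/(q-2)$ and
$$H(u):=\Big(\frac1u\int_0^uQ_{X_i}^s\Big)^{1/s}.$$
This function is nonincreasing. Hardy's inequality with exponent $q/s>1$ gives $\int_0^1H^q\lesssim1$, and hence $\sum_{n\ge1}n^{-1-a}H(n^{-a})^q\lesssim1$.

Criticality means $a/s=1+a/q$. For $|j-i|=n\ge1$, monotonicity of the integrand and Hölder's inequality give
$$\int_0^{\alpha(n)}Q_{X_i}Q_{Y_j}^2\le A^a\int_0^{n^{-a}}Q_{X_i}Q_{Y_j}^2\lesssim n^{-1-a/q}H(n^{-a}).$$
By Hölder's inequality again, the sum of the right side over $n<p$ is at most
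$$\Big(\sum_{n<p}\frac1n\Big)^{1-1/q}\Big(\sum_nn^{-1-a}H(n^{-a})^q\Big)^{1/q}\lesssim(\log p)^{1-1/q}.$$

On $\mathcal A^{\rm st}$, all $Q_{X_i}$ and $Q_{Y_j}$ are bounded by the single function $Q:=Q_{X_1}+B$. Let $N(u):=\#\{0\le n<p:\alpha(n)>u\}\lesssim\min(p,u^{-1/a})$. Since $a$ is the exponent conjugate to $q/3$, the sum in Lemma A.1 is at most
$$2\int_0^1NQ^3\lesssim\Big(\int_0^1N^a\Big)^{1/a}\lesssim(\log p)^{1-3/q}.\qquad∎$$

### A.8 Proof of Lemma 3.6

After a global change of sign, we may assume $\Delta=\max_jm_j$. Let $J$ be the set that Lemma A.3 assigns to $\mathbf v=\mathbf m$.

Put $n:=\lfloor p/2\rfloor$. For $0\le t\le n$, let $\mathbf Y^t:=(X_{t+j}-m_j)_{j\le p}$, and let $\mathbf U^t$ be the same function of $\mathbf Y^t$ as $\mathbf U$ is of $\mathbf Y$. Set $T:=\{0\le t\le n:\|\mathbf Y^t\|^2\le cp\}$.

Every window $\{t+1,\dots,t+p\}$ contains $\{n+1,\dots,p\}$. So if $T\ne\emptyset$, then $\sum_{j=n+1}^pX_j^2\le(\sqrt{cp}+\|\mathbf m\|)^2\le4cp$. This shows that $\mathrm P(T\ne\emptyset)\le\pi_p$.

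By stationarity, and by Lemma A.3 applied to each sample path,
$$\frac{\sqrt p}{|J|}\sum_{j\in J}\mathrm E[wU_j]\le\frac{\sqrt p}{n+1}\,\mathrm E\Big[\frac1{|J|}\sum_{j\in J}\sum_{t\in T}(U_j^t)_+\Big]\le2C\pi_p\Big(1+\log_+\frac1\Delta\Big).$$
Now average the components of (4) over $J$, and use that $m_j\ge\Delta/2$ on $J$. ∎

### A.9 Proof of Lemma 4.2

We use the identity $\mathrm E[Nf(N)]=\lambda\,\mathrm Ef(N+1)$ for a Poisson variable $N$ with mean $\lambda$.

**Membership in the class.** Since $Z_j^{q-1}\le Z_j^q$ and $b_j\le b_j^q$,
$$\mathrm EZ_j^q=\delta\sum_b\lambda_bb_j\,\mathrm E(Z_j+b_j)^{q-1}\le2^q\delta C_0(\mathrm EZ_j^q+1).$$
The left side is finite, so $\|Z_j\|_q\le1/4$ for small $\delta$. Thus $0\le\mu_j\le1/4$ and $\|X_j-\mu_j\|_q\le3$. Conditional Jensen gives $\mathrm E|X_j-\mu_j|\ge\mathrm E|\varepsilon_j|\ge1$.

Deleting the bumps in the second sum of (5) makes $(X_l)_{l\le j}$ and $(X_l)_{l\ge j+n}$ independent. It changes the sequence with probability at most $\delta C_0n^{-a}$. Hence $\alpha(n)\le3\delta C_0n^{-a}\le n^{-a}$ for small $\delta$. For $a=\infty$ the components are independent.

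**Lower bound.** Suppose that $\|\mathbf m-\boldsymbol\mu\|_\infty\le1/4$, so that $\|\mathbf m\|_\infty\le1/2$. For all values of the noise and the counts, we then have $|Y_j|\ge1/2$ and $Y_j\ge-3$. In particular $\|\mathbf Y\|\ge\sqrt p/2$. The first order condition $\mathrm E[Y_1/\|\mathbf Y\|]=0$ and the Poisson identity give
$$(\mu_1-m_1)\,\mathrm E\frac1{\|\mathbf Y\|}=\delta\sum_b\lambda_bb_1\,\mathrm E\Big[\frac1{\|\mathbf Y\|}-\frac1{\|\mathbf Y+\mathbf b\|}\Big]-\mathrm E\frac{\varepsilon_1}{\|\mathbf Y\|}.\tag{9}$$

The nonzero entries of $b$ are at least $9$, so $\|\mathbf Y+\mathbf b\|^2\ge\|\mathbf Y\|^2+\|\mathbf b\|^2/3$. Also $\mathrm E\|\mathbf Y\|^2\le9p$, so $\|\mathbf Y\|^2\le18p$ with probability at least $1/2$. The function $x\mapsto x^{-1/2}-(x+d)^{-1/2}$ is nonnegative and nonincreasing for $d\ge0$. Therefore
$$\mathrm E\Big[\frac1{\|\mathbf Y\|}-\frac1{\|\mathbf Y+\mathbf b\|}\Big]\ge\frac12\Big(\frac1{\sqrt{18p}}-\frac1{\sqrt{18p+\|\mathbf b\|^2/3}}\Big)\ge\frac{c_2}{\sqrt p}\min\Big(1,\frac{\|\mathbf b\|^2}p\Big)\tag{10}$$
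with an absolute constant $c_2>0$.

Reversing the sign of $\varepsilon_1$ changes $\|\mathbf Y\|^2$ by at most $8|Z_1-m_1|$, and hence changes $1/\|\mathbf Y\|$ by at most $32|Z_1-m_1|p^{-3/2}$. By symmetry of $\varepsilon_1$, the last term in (9) is $\mathcal O(p^{-3/2})$. Combining this with (10) and $\mathrm E[1/\|\mathbf Y\|]\le2/\sqrt p$ proves the claim. ∎

### A.10 Additional lemmas

**Lemma A.1.** *Let $\xi$ be an integrable, centered function of $X_i$, and let $k\ge1$ be an integer. With a constant depending only on $\phi$,*
$$|\mathrm E[\xi\Phi]|\lesssim\frac1p\sum_{j:\,|j-i|<k}\int_0^{\alpha(|j-i|)}Q_\xi Q_{Y_j}^2+\int_0^{\alpha(k)}Q_\xi.$$

*Proof.* For $\operatorname{Re}z\ge0$, let $W_j:=e^{-zY_j^2/p}$ if $1\le j\le p$, and $W_j:=1$ otherwise. Put $L_j:=\prod_{l\le j}W_l$ and $R_j:=\prod_{l\ge j}W_l$. Because $\mathrm E\xi=0$,
$$\mathrm E[\xi L_{i-1}R_i]=\operatorname{Cov}(\xi L_{i-1},R_i)+\mathrm E[R_i]\operatorname{Cov}(\xi,L_{i-1}).$$
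Telescoping the second argument of each covariance gives
$$\mathrm E[\xi e^{-z\|\mathbf Y\|^2/p}]=\sum_{|j-i|<k}\Gamma_j+\operatorname{Cov}(\xi L_{i-1},R_{i+k})+\mathrm E[R_i]\operatorname{Cov}(\xi,L_{i-k}),\tag{11}$$
where
$$\Gamma_j:=\begin{cases}\operatorname{Cov}\big(\xi L_{i-1},(W_j-1)R_{j+1}\big),&j\ge i,\\ \mathrm E[R_i]\operatorname{Cov}\big(\xi,(W_j-1)L_{j-1}\big),&j<i.\end{cases}$$
Each covariance is between a function of the past and a function of the future, at distance $|j-i|$ or $k$. All products have modulus at most $1$, and $|W_j-1|\le|z|Y_j^2/p$. Apply (2) to each term and integrate using (3). ∎

**Lemma A.2.** *If $\mathbf X$ is centered and $\max_j\|X_j\|_q\le K$ with $q\ge2$, then $\|\mathbf m\|_\infty\lesssim p^{1/(2q+2)}$ under arbitrary dependence.*

*Proof.* By symmetry, it suffices to treat a component with $\Delta:=m_i\ge4K$. The event $\{X_i\le\Delta/2,\ \|\mathbf Y\|^2\le8K^2p\}$ has probability at least $1/2$ by Markov's inequality. Hence $\mathrm E(U_i)_-\ge\Delta/(4\sqrt{8p}\,K)$. On the other hand, $\mathrm E(U_i)_+\le\mathrm P(X_i\ge\Delta)\le(K/\Delta)^q$. The two expectations are equal because $\mathrm E\mathbf U=\mathbf 0$ (Section A.5). Thus $\Delta^{q+1}\lesssim\sqrt p$. ∎

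**Lemma A.3.** *Let $\mathbf v\in\mathbb R^p$ with $\Delta:=\max_jv_j>0$. There is a nonempty set $J\subseteq\{j:v_j\ge\Delta/2\}$, depending only on $\mathbf v$, with the following property. For any real sequence $(x_s)$, put $\mathbf y^t:=(x_{t+j}-v_j)_{j\le p}$. Let $\mathbf u^t$ be vectors with $\|\mathbf u^t\|\le1$ and $\mathbf u^t=\mathbf y^t/\|\mathbf y^t\|$ when $\mathbf y^t\ne\mathbf 0$. If $T\subseteq\{0,\dots,p-1\}$ and $\|\mathbf y^t\|\le\sqrt p$ for all $t\in T$, then*
$$\frac1{|J|}\sum_{j\in J}\sum_{t\in T}(u_j^t)_+\le C\sqrt p\,\Big(1+\log_+\frac1\Delta\Big)$$
*with an absolute constant $C$.*

*Proof.* For $k\in\mathbb Z$, define
$$d_k:=\Delta(1-2^{-k}),\qquad J_k:=\{j:v_j\ge d_k\},\qquad r_k:=4^{-k}\Delta\sqrt p.$$
Let $\kappa$ be the least $k\ge1$ with $|J_k|\ge4^{-k}p$. It exists because every $J_k$ is nonempty. Put $J:=J_\kappa$. Then $|J_k|\le4^{-k}p$ for all integers $k<\kappa$.

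Let $T_k:=\{t\in T:\|\mathbf y^t\|\le r_k\}$, and let $I_k$ be the union of the windows $\{t+1,\dots,t+p\}$ over $t\in T_k$. When $T_k$ is nonempty, the windows of its smallest and largest element already cover $I_k$. Since $v_j\le\Delta$ for all $j$,
$$\sum_{s\in I_k}(x_s-\Delta)_+^2\le2r_k^2.\tag{12}$$
If $s$ lies in the window of $t$ and $x_s\ge d_k$, then either $s-t\in J_{k-1}$ or $|y^t_{s-t}|\ge2^{-k}\Delta$. For $k\le\kappa$, this gives
$$n_k:=\#\{s\in I_k:x_s\ge d_k\}\le2\Big(|J_{k-1}|+\frac{r_k^2}{4^{-k}\Delta^2}\Big)\le10\cdot4^{-k}p.\tag{13}$$
Also $n_k\le2p$. We split $T$ into $T_\kappa$ and the sets $T_k\setminus T_{k+1}$ with $k<\kappa$.

**The sets $T_k\setminus T_{k+1}$.** For $j\in J$ and $k<\kappa$,
$$(x_s-v_j)_+\le\big((x_s-\Delta)_++2^{-k}\Delta\big)1\{x_s\ge d_k\}.$$
By Cauchy–Schwarz, (12) and (13),
$$\sum_{t\in T_k}(y_j^t)_+\le\sqrt{2n_k}\,r_k+n_k2^{-k}\Delta\le5\sqrt{n_k}\,r_k.$$
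On $T_k\setminus T_{k+1}$ we have $\|\mathbf y^t\|>r_k/4$. This set therefore contributes at most $20\sqrt{n_k}$ to the average in the lemma.

By (13), the contributions with $1\le k<\kappa$ sum to $\mathcal O(\sqrt p)$. Each $k\le0$ contributes at most $20\sqrt{2p}$. The set $T_k\setminus T_{k+1}$ is empty when $r_{k+1}\ge\sqrt p$, so at most $2+\log_+(1/\Delta)$ values $k\le0$ contribute.

**The set $T_\kappa$.** Let $t\in T_\kappa$. The number of $j\in J$ with $x_{t+j}<d_{\kappa-2}$ is at most
$$\frac{r_\kappa^2}{(3\cdot2^{-\kappa}\Delta)^2}=\frac{4^{-\kappa}p}9\le\frac{|J|}9.$$
So at least $\frac89|T_\kappa||J|$ pairs $(t,j)\in T_\kappa\times J$ satisfy $x_{t+j}\ge d_{\kappa-2}$. For each fixed $j$ there are at most $n_{\kappa-2}$ such pairs, since $I_\kappa\subseteq I_{\kappa-2}$. By (13), $|T_\kappa|\le180\cdot4^{-\kappa}p$.

Finally, $\sum_{j\in J}(u_j^t)_+\le\sqrt{|J|}$ for every $t$. The contribution of $T_\kappa$ is thus at most $|T_\kappa|/\sqrt{|J|}\le180\cdot2^{-\kappa}\sqrt p$. ∎

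## References

Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.* 3, 534–545.

Li, W., Wang, Q., Yao, J. and Zhou, W. (2019). On eigenvalues of a high-dimensional spatial-sign covariance matrix. arXiv:1901.10549.

Milasevic, P. and Ducharme, G. R. (1987). Uniqueness of the spatial median. *Ann. Statist.* 15, 1332–1333.

Minsker, S. and Strawn, N. (2024). The geometric median and applications to robust mean estimation. *SIAM J. Math. Data Sci.* 6, 504–533.

Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 29, 587–597.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer.

Schwank, R. and Drton, M. (2026). On the distance between mean and geometric median in high dimensions. *Statist. Probab. Lett.*, article 110679. arXiv:2508.12926.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25, 790–809.
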